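# Bayes and Minimax Entropy Risk by a Variational Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the theorem of Clarke and Barron on the relative entropy risk of Bayes mixtures. The setting is theirs: independent sampling from a smooth, soundly parametrized family with positive definite Fisher information, and a compact set $K$ interior to the parameter space. The Bayes risk of each positive continuous prior on $K$ and the minimax risk are found to within $o(1)$. Among these priors, only Jeffreys' prior is asymptotically least favorable. The lower bound comes from Jensen's inequality and dominated convergence, with no tests, posterior consistency or exceptional sets. For a prior that vanishes off $K$, the risk expansion is uniform outside any boundary layer whose width is of larger order than $n^{-1/2}$. We show that the original statement, which includes the boundary, needs a correction of this kind.

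*Key words and phrases.* Bayes risk, minimax risk, relative entropy, Jeffreys' prior, Donsker–Varadhan inequality, local asymptotic normality.

## 1. Introduction

Let $\{p_\theta:\theta\in\Omega\}$, $\Omega\subset\mathbf R^d$, be a jointly measurable family of densities with respect to a $\sigma$-finite Borel measure $\lambda$ on a separable metric space. Write $p_\theta^n$ for the density of $n$ independent observations. A prior is a probability density $w$ on $\mathbf R^d$ that vanishes off $\Omega$, and its mixture is $m_n^w=\int p_\theta^n\,w(\theta)\,d\theta$. With $D(p\|q)=E_p\log(p/q)$, we study the risk, the Bayes risk, and the minimax risk over a compact set $K$:

$$R_n(\theta,w)=D(p_\theta^n\|m_n^w),\qquad R_n(w)=\int R_n(\theta,w)w(\theta)\,d\theta,\qquad R_n=\inf_{q_n}\sup_{\theta\in K}D(p_\theta^n\|q_n).$$

The mixture is the Bayes strategy, since every joint density $q_n$ satisfies

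$$\int D(p_\theta^n\|q_n)\,w(\theta)\,d\theta=R_n(w)+D(m_n^w\|q_n).\tag{1.1}$$

Our subject is Theorem 1 of the technical report of Clarke and Barron (1990b), which we call the report. Under smoothness and identifiability conditions, recalled in Section 2, it concerns the expansions

$$R_n(\theta,w)=\frac d2\log\frac n{2\pi e}+\log\frac{\sqrt{\det I(\theta)}}{w(\theta)}+o(1),\tag{1.2}$$

$$R_n=\frac d2\log\frac n{2\pi e}+\log\int_K\sqrt{\det I(\theta)}\,d\theta+o(1),\tag{1.3}$$

and the resulting characterization of Jeffreys' prior. Here $I(\theta)$ is the Fisher information, and (1.2) holds at points where $w$ is positive and continuous. Our contribution is a simpler proof.

The average of (1.2) over the prior was obtained for a real parameter, under other hypotheses, by Ibragimov and Hasminsky (1973). Bernardo (1979) used this average to motivate Jeffreys' prior. Clarke and Barron (1990a) proved (1.2) at a fixed $\theta$ by Laplace's method. The report and its journal version, Clarke and Barron (1994), make that argument uniform in $\theta$. These are the works closest to ours. Laplace's method also underlies the treatment of minimax regret by Takeuchi and Barron (2024).

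Shorter arguments based on Jensen's inequality exist, but those known to us do not give the exact constant. Haussler and Opper (1997) bound the risk by integrals involving Hellinger-type distances. An upper bound in Clarke and Barron (1990a), extended to dependent data by Lattimore and Hutter (2014), exceeds (1.2) by $d/2$.

The Laplace argument is long because it approximates $m_n^w/p_\theta^n$ sample by sample. It uses three good events, on which the posterior, the empirical information and the score are controlled. Their complements must have probability $o(1/\log n)$ or $o(1/n)$ uniformly in $\theta$, and the contributions of these complements to the risk must be estimated. Control of the posterior in turn requires uniformly exponentially consistent tests.

We bound the expectation directly. For a nonnegative statistic $V$ with finite mean, Jensen's inequality applied to $E_\theta\log(e^{-V}m_n^w/p_\theta^n)$ gives

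$$R_n(\theta,w)\ \ge\ -E_\theta V-\log\int w(t)\,E_te^{-V}\,dt.\tag{1.4}$$

This is the elementary half of the variational formula of Donsker and Varadhan (1975). We choose

$$V=\tfrac12S_n^TI(\theta)^{-1}S_n+\varepsilon\sqrt n\,\rho(\hat P_n,P_\theta),\tag{1.5}$$

where $S_n$ is the normalized score, $\hat P_n$ is the empirical distribution and $\rho$ is a metric on distributions. The first term produces the exact constant. The second costs at most $\varepsilon$ in expectation, and it makes $E_te^{-V}$ decay so fast in $t$ that dominated convergence applies. For the upper bound we keep only the part of the mixture within $M/\sqrt n$ of $\theta$, with $M$ fixed. No rate of convergence for the likelihood expansion is needed in either bound.

The ingredients are classical. The local expansion and the change of measure to nearby parameters are due to Le Cam (1960). The metric $\rho$ is a variant of one in Gray (1988), which the report uses to construct tests. Separating parameters by bounded statistics is familiar from proofs of the Bernstein–von Mises theorem; see van der Vaart (1998, Chapter 10). We prove the forms we need. The choice (1.5) is, as far as we know, new.

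One correction is necessary. The report asserts the upper bound in (1.2) uniformly on all of $K$ for a prior supported on $K$, and concludes that the Jeffreys mixture itself is asymptotically minimax on $K$. Both assertions fail at the boundary, as Theorem 2 shows. We prove them on $K$ less a thin boundary layer, and on all of $K$ when the prior is extended slightly beyond $K$. The need to modify Jeffreys' prior near a boundary is known; see Xie and Barron (1997) and Takeuchi and Barron (2024).

Section 2 contains the statements, Sections 3 and 4 the proofs, and Section 5 two consequences. We do not treat the report's separate theorems on noncompact Bayes risk and posterior normality.

## 2. Statements of Conditions and Main Results

Let $P_t$ be the distribution with density $p_t$, and let $E_t$ denote expectation under sampling from it. Write $s_t(x)$ and $H_t(x)$ for the gradient and Hessian of $\log p_t(x)$ in $t$, set to zero where $p_t(x)=0$. Put $I(t)=E_ts_ts_t^T$. Vectors and matrices carry the Euclidean norm. The conditions refer to an interior point $\theta$ of $\Omega$.

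**Condition 1:** *There are an open ball $B$ about $\theta$ and numbers $\delta,\xi>0$ such that, for almost every $x$, the map $t\mapsto p_t(x)$ is twice continuously differentiable on the $\delta$-neighborhood of $B$, and*

$$\sup_{t\in B}E_t|s_t|^{2+\xi}<\infty,\qquad \sup_{t\in B}E_t\sup_{|u-t|<\delta}|H_u|^2<\infty .$$

As in the report, the second bound presupposes that, with $P_t$ probability one, $\log p_u(X)$ is finite for $|u-t|<\delta$.

**Condition 2:** *The matrix $I(\theta)$ is positive definite and equals $-E_\theta H_\theta$.*

**Condition 3 (soundness):** *If $t_k\in\Omega$ and $P_{t_k}\to P_\theta$ weakly, then $t_k\to\theta$.*

The conditions of the report imply these. There both moments have exponent $2+\xi$ and are finite and continuous near $\theta$, so they are bounded on a small ball. The report also equates $I(\theta)$ with the Hessian of $t\mapsto D(p_\theta\|p_t)$ at $\theta$, which is $-E_\theta H_\theta$ by dominated convergence.

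Call $w$ a *positive continuous prior on $K$* if it vanishes off $K$ and its restriction to $K$ is positive and continuous. Put

$$a_n=\frac d2\log\frac n{2\pi e},\qquad j(\theta)=\sqrt{\det I(\theta)},\qquad c=\int_Kj(\theta)\,d\theta .$$

Jeffreys' prior on $K$ is $w^*=j\mathbf 1_K/c$. The error in (1.2) is

$$\Delta_n(\theta,w)=R_n(\theta,w)-a_n-\log\frac{j(\theta)}{w(\theta)} .$$

Fix any sequence $\delta_n\to0$ with $\sqrt n\,\delta_n\to\infty$, and let $K_n$ be the set of points of $K$ at distance at least $\delta_n$ from the complement of $K$. Every compact subset of the interior of $K$ lies in $K_n$ for large $n$.

**Theorem 1:** *Let $K$ be a compact set of positive Lebesgue measure in the interior of $\Omega$, and suppose that Conditions 1, 2 and 3 hold at each point of $K$. Let $w$ be a positive continuous prior on $K$.*

*a) The risk satisfies*

$$\liminf_{n\to\infty}\ \inf_{\theta\in K}\Delta_n(\theta,w)\ge0,\tag{2.1}$$

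$$\Delta_n(\theta,w)\to0\quad\text{uniformly for }\theta\in K_n.\tag{2.2}$$

*If $v$ is any prior which, as a function on $\mathbf R^d$, is positive and continuous at each point of $K$, then*

$$\Delta_n(\theta,v)\to0\quad\text{uniformly for }\theta\in K.\tag{2.3}$$

*b) We have $\int_K|\Delta_n(\theta,w)|\,d\theta\to0$, and the Bayes risk is*

$$R_n(w)=a_n+\log c-D(w\|w^*)+o(1).\tag{2.4}$$

*c) The minimax risk is*

$$R_n=a_n+\log c+o(1).\tag{2.5}$$

*This value is attained, uniformly on all of $K$, by the mixtures for Jeffreys' priors on a suitable sequence of neighborhoods shrinking to $K$.*

*d) For Jeffreys' prior, $R_n(w^*)-R_n\to0$, and $R_n(\theta,w^*)-R_n\to0$ both uniformly on $K_n$ and in $L_1(K)$. If $w$ is not almost everywhere equal to $w^*$, then $\lim\,[R_n(w)-R_n]<0$, and $\liminf\,[R_n(\theta,w)-R_n]>0$ on a relatively open subset of $K$ of positive measure.*

**Remark 1:** Parts b) and c) contain displays (2.3) and (2.4) of the report. Parts a) and d) give its uniqueness assertion and its displays (2.2) and (2.5), the latter two with the boundary correction.

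**Remark 2:** No regularity of the boundary of $K$ is assumed, and $v$ need not have compact support. The maximin risk lies between $R_n(w^*)$ and $R_n$, so it also has the expansion (2.5).

The second theorem shows that $K_n$ can never be replaced by $K$.

**Theorem 2:** *Under the hypotheses of Theorem 1, there is a point $\theta\in K$ such that every positive continuous prior $w$ on $K$ satisfies*

$$\liminf_{n\to\infty}\Delta_n(\theta,w)\ge\log2 .$$

## 3. Proof of Theorem 1

Since $K$ is compact, uniform statements can be checked along convergent sequences. We therefore fix $\theta_n\to\theta$ in $K$, where $n$ may run through any subsequence of the integers. Let $B$ be the ball of Condition 1 at $\theta$, and abbreviate $I=I(\theta)$ and $E=E_{\theta_n}$.

We first record a rule for passing to the limit. If $t_k\to t$ in $B$, if $f_k\to f$ almost surely under $P_t$, and if $E_{t_k}|f_k|^{q}$ is bounded for some $q>1$, then

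$$E_{t_k}f_k\to E_tf.\tag{3.1}$$

Indeed, $P_{t_k}\to P_t$ in total variation by Scheffé's theorem. Hence the law of $f_k$ under $P_{t_k}$ converges weakly to that of $f$ under $P_t$, and the moment bound gives uniform integrability.

By (3.1), both $I(t)$ and $E_t\mathbf 1_As_t$ are continuous on $B$, for any Borel set $A$. Moreover $\nabla p_t=s_tp_t$, even where $p_t(x)=0$, since a zero is a minimum. Integrating along segments and using Fubini's theorem, we find that $P_t(A)$ is continuously differentiable on $B$, with

$$\nabla P_t(A)=E_t\mathbf 1_As_t.\tag{3.2}$$

In particular $E_ts_t=0$.

The first lemma is the usual local expansion. Let $S_n=n^{-1/2}\sum_{i=1}^ns_{\theta_n}(X_i)$, and define $L_n$ and $r_n$ by

$$L_n(h)=\log\frac{p^n_{\theta_n+h/\sqrt n}}{p^n_{\theta_n}}=h^TS_n-\tfrac12h^TIh+r_n(h).$$

**Lemma 3.1:** *Under sampling from $P_{\theta_n}$, the score $S_n$ converges in law to $S\sim N(0,I)$, and $ES_nS_n^T\to I$. For each $M$, we have $E\sup_{|h|\le M}|r_n(h)|\to0$.*

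**Proof:** The vectors $s_{\theta_n}(X_i)$ have mean zero, covariance $I(\theta_n)\to I$ and bounded moments of order $2+\xi$. Lyapunov's central limit theorem therefore applies.

Put $\omega_n(x)=\sup_{|u-\theta_n|\le M/\sqrt n}|H_u(x)-H_{\theta_n}(x)|$. Taylor's theorem gives

$$E\sup_{|h|\le M}|r_n(h)|\le\frac{M^2}2\Big(E\Big|\frac1n\sum_{i=1}^nH_{\theta_n}(X_i)+I(\theta_n)\Big|+|I(\theta_n)-I|+E\omega_n\Big).$$

The first term is $O(n^{-1/2})$, because $H_{\theta_n}$ has mean $-I(\theta_n)$ and bounded second moment. The second tends to zero by continuity. The third tends to zero by (3.1), since $E\omega_n^2$ is bounded and $\omega_n\to0$ almost surely under $P_\theta$. □

Next we define the metric. Let $A_1,A_2,\dots$ list the finite unions of members of a countable base for the sample space, with repetitions allowed. Every open set is an increasing union of such sets. Put

$$\rho(P,Q)=\sum_{i\ge1}2^{-i}|P(A_i)-Q(A_i)| .$$

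Hoeffding's (1963) lemma states that a variable $Y$ with values in $[0,1]$ and mean $\mu$ satisfies $Ee^{z(Y-\mu)}\le e^{z^2/8}$ for all real $z$. With convexity and the bound $e^{|y|}\le e^y+e^{-y}$, it gives, for every $t\in\Omega$,

$$E_t\,e^{\sqrt n\,\rho(\hat P_n,P_t)}\le\sum_{i\ge1}2^{-i}E_t\,e^{\sqrt n\,|\hat P_n(A_i)-P_t(A_i)|}\le2e^{1/8}<e.\tag{3.3}$$

**Lemma 3.2:** *There is an $\alpha>0$ such that $\rho(P_t,P_u)\ge\alpha\min(1,|t-u|)$ for all $t,u\in\Omega$ with $|u-\theta|<\alpha$.*

**Proof:** Otherwise there are $u_k\to\theta$ and $t_k\ne u_k$ with $\rho(P_{t_k},P_{u_k})<\min(1,|t_k-u_k|)/k$. Then $P_{t_k}(A_i)\to P_\theta(A_i)$ for each $i$, so $\liminf P_{t_k}(G)\ge P_\theta(G)$ for each open $G$. This is weak convergence, and Condition 3 gives $t_k\to\theta$.

Along a subsequence, $(t_k-u_k)/|t_k-u_k|$ tends to a unit vector $y$. By (3.2) and the mean value theorem,

$$E_\theta\mathbf 1_{A_i}\,y^Ts_\theta=\lim_k\frac{P_{t_k}(A_i)-P_{u_k}(A_i)}{|t_k-u_k|}=0\qquad\text{for every }i.$$

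The finite signed measure $y^Ts_\theta\,dP_\theta$ thus vanishes on all open sets, and so is zero. Hence $y^TIy=0$, contrary to Condition 2. □

We now prove the two bounds on the risk. In both, $w$ is an arbitrary prior, $b$ is a positive number, and $w_n(h)=w(\theta_n+h/\sqrt n)$.

**Proposition 3.3:** *If $w_n\to b$ uniformly on bounded sets, then*

$$\limsup\,[R_n(\theta_n,w)-a_n]\le\log\,(j(\theta)/b).$$

**Proof:** Let $F_M(s)=\log\int_{|h|\le M}\exp(h^Ts-\frac12h^TIh)\,dh$. Since

$$\frac{m_n^w}{p_{\theta_n}^n}\ge n^{-d/2}\int_{|h|\le M}w_n(h)e^{L_n(h)}\,dh,$$

we have

$$R_n(\theta_n,w)-\frac d2\log n\le-\log\inf_{|h|\le M}w_n(h)-EF_M(S_n)+E\sup_{|h|\le M}|r_n(h)| .$$

The function $F_M$ is Lipschitz with constant $M$, and $E|S_n|^2$ is bounded. By Lemma 3.1, the right side therefore tends to $-\log b-EF_M(S)$.

As $M\to\infty$, $F_M(S)$ increases to $\frac d2\log2\pi-\log j(\theta)+\frac12S^TI^{-1}S$, whose mean is $\frac d2\log2\pi e-\log j(\theta)$. Monotone convergence completes the proof. □

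**Proposition 3.4:** *Let $\gamma$ be the $N(0,2I^{-1})$ density. If $w$ is bounded near $\theta$ and $\int\limsup_nw_n(h)\,\gamma(h)\,dh\le b$, then*

$$\liminf\,[R_n(\theta_n,w)-a_n]\ge\log\,(j(\theta)/b).$$

**Proof:** Fix $0<\varepsilon<1$ and set

$$Q_n=\tfrac12S_n^TI^{-1}S_n,\qquad U_n=\sqrt n\,\rho(\hat P_n,P_{\theta_n}),\qquad V_n=Q_n+\varepsilon U_n .$$

For $t=\theta_n+h/\sqrt n$, let $g_n(h)=E_te^{-V_n}$ if $t\in\Omega$, and let $g_n(h)=0$ otherwise. Inequality (1.4) reads

$$R_n(\theta_n,w)\ge\frac d2\log n-EV_n-\log\int w_n(h)g_n(h)\,dh.\tag{3.4}$$

Here $EQ_n\to d/2$ by Lemma 3.1, and $EU_n\le1$ by (3.3) and Jensen's inequality. It remains to bound $g_n$ pointwise and to dominate it.

For fixed $h$ and large $n$,

$$1-g_n(h)\ge E_t(1-e^{-Q_n})\ge E\,e^{L_n(h)}(1-e^{-Q_n}).$$

The last integrand is nonnegative and converges in law by Lemma 3.1. Fatou's lemma and a Gaussian integration give

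$$\liminf\,(1-g_n(h))\ge E\,e^{h^TS-h^TIh/2}\big(1-e^{-S^TI^{-1}S/2}\big)=1-2^{-d/2}e^{-h^TIh/4}.$$

Equivalently,

$$\limsup g_n(h)\le\frac{(2\pi)^{d/2}}{j(\theta)}\,\gamma(h).\tag{3.5}$$

For domination, the triangle inequality gives $V_n\ge\varepsilon\sqrt n\,\rho(P_t,P_{\theta_n})-\sqrt n\,\rho(\hat P_n,P_t)$. By (3.3) and Lemma 3.2, for large $n$ and all $h$,

$$g_n(h)\le\exp\{1-\varepsilon\alpha\min(\sqrt n,|h|)\}.\tag{3.6}$$

Choose $0<\tau\le1$ so that $w$ is bounded within distance $2\tau$ of $\theta$. Since $\int w_n=n^{d/2}$, the region $|h|>\tau\sqrt n$ contributes at most $n^{d/2}e^{1-\varepsilon\alpha\tau\sqrt n}$ to the integral in (3.4), and this tends to zero. On the remaining region, the integrand is at most a constant times $e^{-\varepsilon\alpha|h|}$. The dominated form of Fatou's lemma and (3.5) now yield

$$\limsup\int w_n(h)g_n(h)\,dh\le\frac{(2\pi)^{d/2}\,b}{j(\theta)}.\tag{3.7}$$

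Substitute this in (3.4) and let $\varepsilon\to0$. □

**Proof of Theorem 1:** a) If one of the three statements failed, it would fail by a fixed margin along a subsequence, at points $\theta_n$ converging to some $\theta\in K$. By continuity on $K$, the values of $j$, $w$ and $v$ at $\theta_n$ tend to their values at $\theta$.

The prior $w$ is bounded and upper semicontinuous on $\mathbf R^d$, so $\limsup w_n(h)\le w(\theta)$. Proposition 3.4 with $b=w(\theta)$ proves (2.1). If $\theta_n\in K_n$, then $\theta_n+h/\sqrt n\in K$ whenever $|h|<\sqrt n\,\delta_n$. Thus $w_n\to w(\theta)$ uniformly on bounded sets, and Proposition 3.3 supplies the other half of (2.2). For $v$, both propositions apply with $b=v(\theta)$ to every sequence $\theta_n\to\theta$ in $K$. This proves (2.3).

b) By Tietze's theorem applied to $\log w$, the restriction of $w$ to $K$ has a positive continuous extension $\tilde w$ to a neighborhood of $K$. For small $\eta>0$, let $K^\eta\subset\Omega$ be the closed $\eta$-neighborhood of $K$, and put

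$$z_\eta=\int_{K^\eta}\tilde w,\qquad v_\eta=\tilde w\,\mathbf 1_{K^\eta}/z_\eta .$$

Since $K$ is compact, $z_\eta\to1$ as $\eta\to0$. By (2.3),

$$R_n(\theta,v_\eta)=a_n+\log\frac{j(\theta)}{w(\theta)}+\log z_\eta+o(1)\quad\text{uniformly on }K.\tag{3.8}$$

By (1.1), $R_n(w)\le\int R_n(\theta,v_\eta)w(\theta)\,d\theta$. Letting $n\to\infty$ and then $\eta\to0$, we obtain $\limsup\int_K\Delta_n(\theta,w)w(\theta)\,d\theta\le0$.

The negative part of $\Delta_n$ tends to zero uniformly by (2.1), so $\int_K|\Delta_n|\,w\,d\theta\to0$. This gives the first claim, since $w$ is bounded away from zero on $K$. It also gives (2.4), since $\int_Kw\log(j/w)=\log c-D(w\|w^*)$.

c) Take $w=w^*$ and $\tilde w=j/c$, which is positive and continuous near $K$. Then $v_\eta$ is Jeffreys' prior on $K^\eta$. By (2.4), (1.1) and (3.8),

$$a_n+\log c+o(1)=R_n(w^*)\le R_n\le\sup_{\theta\in K}R_n(\theta,v_\eta)=a_n+\log c+\log z_\eta+o(1).$$

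Letting $\eta\to0$ proves (2.5). The priors $v_{\eta_n}$ attain this value if $\eta_n\to0$ slowly enough.

d) We have

$$R_n(\theta,w)-R_n=\Delta_n(\theta,w)+\log\frac{w^*(\theta)}{w(\theta)}+o(1)\quad\text{uniformly on }K,$$

by (2.5), and $R_n(w)-R_n\to-D(w\|w^*)$ by (2.4). The claims about $w^*$ now follow from a) and b).

If $w$ is not almost everywhere equal to $w^*$, then $D(w\|w^*)>0$. Since both densities integrate to one, the relatively open set $\{\theta\in K:w(\theta)<w^*(\theta)\}$ has positive measure. On this set (2.1) gives $\liminf\,[R_n(\theta,w)-R_n]>0$. □

## 4. Proof of Theorem 2

Let $\theta$ maximize the first coordinate over $K$, and take $\theta_n=\theta$. Then $w_n(h)=0$ when $h_1>0$, and $\limsup w_n(h)\le w(\theta)$ for all other $h$. Since $\gamma$ is symmetric, Proposition 3.4 applies with $b=w(\theta)/2$. □

The boundary effect can be checked by hand for the $N(\theta,1)$ family with $K=[0,1]$, where Jeffreys' prior is uniform. At $\theta=0$ the variable $Z=\sqrt n\,\bar X_n$ is standard normal, with distribution function $\Phi$, and

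$$\frac{m_n^{w^*}}{p_0^n}=\sqrt{\frac{2\pi}n}\;e^{Z^2/2}\,[\Phi(Z)-\Phi(Z-\sqrt n)].$$

Consequently $\Delta_n(0,w^*)\ge-E\log\Phi(Z)=1$ for every $n$.

## 5. Applications

We keep the hypotheses of Theorem 1. The report starts from an $L_1$ expansion of $\log(m_n^v/p_\theta^n)$, quoted from Clarke and Barron (1990a). Here that expansion is a consequence of near equality in Jensen's inequality.

**Proposition 5.1:** *Let $\theta\in K$, and let $v$ be a prior which, as a function on $\mathbf R^d$, is positive and continuous at $\theta$. With $S_n$ the normalized score at $\theta$, put*

$$Z_n=\log\frac{m_n^v}{p_\theta^n}+\frac d2\log\frac n{2\pi}+\log\frac{j(\theta)}{v(\theta)}-\frac12S_n^TI(\theta)^{-1}S_n .$$

*Then $E_\theta|Z_n|\to0$.*

**Proof:** Take $\theta_n=\theta$ and $b=v(\theta)$ in Section 3, and let $Y_n=Z_n-\varepsilon U_n$. By (3.7), $\limsup Ee^{Y_n}\le1$. Since $EZ_n=-\Delta_n(\theta,v)$, Proposition 3.3 gives $\liminf EY_n\ge-\varepsilon$. Thus

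$$\limsup E(e^{Y_n}-1-Y_n)\le\varepsilon .$$

The function $\psi(y)=e^{-y}-1+y$ is convex and strictly increasing on $[0,\infty)$, and $\psi(|y|)\le e^y-1-y$ for all real $y$. Jensen's inequality gives $\limsup E|Z_n|\le\psi^{-1}(\varepsilon)+\varepsilon$. Let $\varepsilon\to0$. □

The second consequence concerns two positive continuous priors $w$ and $v$ on $K$. By (1.1) and Theorem 1 b),

$$D(m_n^w\|m_n^v)=\int_K[R_n(\theta,v)-R_n(\theta,w)]\,w(\theta)\,d\theta\ \longrightarrow\ D(w\|v).$$

This limit, stated in Section 6 of the report, is therefore unaffected by the boundary correction.
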